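\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bs}{\boldsymbol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tril}{tril}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\chol}{chol}

\begin{document}

\title{The Price of Triangular Whitening:\\ Tight Complexity of MUD-Type Optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Muon whitens a $k\times d$ momentum matrix with its polar factor. MUD and Cholesky whitening use a cheaper triangular transform. We determine what this substitution costs. For nonconvex losses that are smooth in the spectral norm, the best optimizer with lower-triangular preconditioning needs
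\[
\Theta\Big(\frac{L\Delta}{\epsilon^2}\log^2k+\frac{L\Delta\nu^2}{\epsilon^4}\log^4k\Big)
\]
stochastic gradients to reach a gradient of nuclear norm $\epsilon$. Here $L$ is the smoothness, $\Delta$ the initial gap and $\nu$ the noise level. Muon satisfies the same upper bound without the logarithms. The lower bound allows unlimited memory, arbitrary step sizes, and preconditioners chosen with full knowledge of the loss. The upper bound is attained by one randomly shifted Cholesky factorization per step. It recovers a fraction $(\pi+o(1))/\log k$ of the steepest descent rate, and no triangular rule improves on the constant $\pi$. MUD itself can diverge on a strongly convex quadratic, for every fixed number of passes. Damping restores convergence: one damped pass recovers a fraction of order $k^{-1/4}$, against $k^{-1/2}$ for any fixed number of Newton--Schulz steps. With backward solves, $O(\log\log k)$ passes recover order $1/\log k$, for which Newton--Schulz needs $\Omega(\log k)$ steps.
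\end{abstract}

\noindent\textbf{Keywords:} Muon, MUD, whitening, triangular truncation, oracle complexity

\section{Introduction}

Matrix-aware optimizers decorrelate the update of a weight matrix before applying it. Muon \cite{jordan} replaces a momentum matrix $M\in\R^{k\times d}$ by an approximation of its polar factor $(MM^T)^{-1/2}M$. This is the direction of steepest descent in the spectral norm, and that fact underlies the convergence theory of the method \cite{kovalev,pethick}. Its cost has prompted work on faster polynomial iterations \cite{amsel} and on the effect of inexact polar factors \cite{shulgin,choudhury}.

Whitening is not unique, however, and the cheapest whitenings are triangular. Southworth and Thomas \cite{mud} built the MomentUm Decorrelation (MUD) optimizer on this observation. A MUD pass forms a Gram matrix and solves with its lower triangle, as an inexpensive substitute for Cholesky whitening. They proved that repeated passes converge quadratically near an orthonormal matrix, and they reported wall-clock gains over Muon together with somewhat slower progress per step. Later work reports that even exact Cholesky whitening optimizes less well than polar approximations \cite[Appendix~B]{vit}. Whether the MUD optimizer converges is not addressed in \cite{mud}. Behind this lies a more basic question. Can some triangular whitening, with the right momentum and step sizes, match the convergence rate of Muon, or is something lost through triangularity itself?

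Existing lower bounds do not decide this. Bounds for all first-order methods in the spectral geometry are attained by Muon \cite{hubler,zhanglin}. Separations from Muon are known for SGD \cite{tao} and for particular row-normalized variants \cite{puzzle}. A triangular method is more flexible than these: it chooses $k(k+1)/2$ parameters for each gradient and can whiten any full-rank matrix exactly. In operator theory, triangular truncation is known to have norm $(\pi^{-1}+o(1))\log k$ \cite{kp,acn}. This limits a single triangular step, but it says nothing about a method that combines many gradients.

This paper answers the question. Section~\ref{sec:setup} defines triangular methods. Section~\ref{sec:dir} shows that MUD and exact Cholesky whitening can fail on strongly convex quadratics (Theorem~\ref{th:div}), identifies an asymptotically optimal triangular direction (Theorem~\ref{th:chol}), and gives convergent variants that use only Gram matrices and triangular solves (Theorem~\ref{th:damped}). Section~\ref{sec:complexity} proves the main result (Theorem~\ref{th:main}): \emph{up to absolute constants, the complexity of triangular methods at accuracy $\epsilon$ equals the bound for Muon at accuracy $\epsilon/\log k$}. The lower bound uses the chain framework of Carmon et al.\ \cite{carmon} and Arjevani et al.\ \cite{arjevani}. Its new ingredient is a slowly varying sequence of gradients, each orthogonal to every triangular transform of its predecessors.

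\section{Steepest descent in the spectral norm}\label{sec:setup}

\subsection{Descent methods}

Throughout, $2\le k\le d$, logarithms are natural unless a base is shown, and arithmetic is exact. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\ip AB=\tr(A^TB)$. The singular values of $M$ are $\sigma_1\ge\dots\ge\sigma_k$. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

An \emph{$(L,\Delta,\nu)$-problem} consists of a differentiable loss $f:\R^{k\times d}\to\R$ with
\begin{equation}\label{eq:smooth}
\|\nabla f(W)-\nabla f(W')\|_*\le L\|W-W'\|_2,\qquad f(0)-\inf f\le\Delta,
\end{equation}
and a gradient oracle. At a query $W$ the oracle uses fresh randomness to return $G$ with
\begin{equation}\label{eq:noise}
\E G=\nabla f(W),\qquad \E(G-\nabla f(W))(G-\nabla f(W))^T\preceq\Sigma^2,
\end{equation}
where $\Sigma\succeq0$ is fixed and $\tr\Sigma\le\nu$. The goal is an \emph{$\epsilon$-stationary} output, meaning $\E\|\nabla f(W)\|_*\le\epsilon$.

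Muon and MUD share the update
\begin{equation}\label{eq:update}
V_t=\beta V_{t-1}+G_t,\qquad M_t=G_t+\beta V_t,\qquad W_{t+1}=W_t-\eta_tZ(M_t),
\end{equation}
with $V_{-1}=0$ and $0\le\beta<1$, and differ in the direction rule $Z$. A possibly randomized rule has \emph{alignment} $\alpha\in(0,1]$ if, for every $M$,
\[
\|Z(M)\|_2\le1\qquad\text{and}\qquad\E\ip M{Z(M)}\ge\alpha\|M\|_*.
\]
We always set $Z(0)=0$. In complexity statements, Muon means \eqref{eq:update} with the exact polar factor, which has alignment $1$. The next bound follows the standard analysis of normalized momentum \cite{cutkosky,kovalev,pethick}.

\begin{proposition}[Alignment implies convergence]\label{prop:rate}
Let $Z$ have alignment $\alpha$, and let $L\Delta\ge\epsilon^2$. With $W_0=0$ and a suitable constant step size and batch size, a uniformly chosen iterate of \eqref{eq:update} is $\epsilon$-stationary after
\[
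O\Big(\frac{L\Delta}{(1-\beta)\alpha^2\epsilon^2}\Big(1+\frac{\nu^2}{\alpha^2\epsilon^2}\Big)\Big)
\]
oracle calls.
\end{proposition}

\begin{proof}
Let each $G_t$ average $b$ calls. Rescale $M_t$ to a convex combination $\bar M_t$ of $G_0,\dots,G_t$. Its weights are deterministic and have mean lag at most $\beta/(1-\beta)$. The noise part $Y$ of $\bar M_t$ is a weighted sum of martingale differences, so $\E YY^T\preceq\Sigma^2/b$. Since $X\mapsto\tr X^{1/2}$ is concave and monotone, $\E\|Y\|_*\le\nu/\sqrt b$. Hence $E_t=\bar M_t-\nabla f(W_t)$ satisfies
\[
\E\|E_t\|_*\le L\eta\beta/(1-\beta)+\nu/\sqrt b .
\]
Smoothness and alignment give
\[
\E f(W_{t+1})\le\E f(W_t)-\eta\alpha\E\|\nabla f(W_t)\|_*+2\eta\E\|E_t\|_*+L\eta^2/2 .
\]
Over $\bar t$ steps, the average of $\alpha\E\|\nabla f(W_t)\|_*$ is therefore at most $\Delta/(\eta\bar t)+2L\eta/(1-\beta)+2\nu/\sqrt b$. Take $\eta=(1-\beta)\alpha\epsilon/(8L)$, $\bar t=\lceil4\Delta/(\eta\alpha\epsilon)\rceil$ and $b=1+\lfloor16\nu^2/(\alpha\epsilon)^2\rfloor$.
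\end{proof}

\subsection{Triangular methods}

A MUD pass normalizes the rows of its input to obtain $Q$, computes $\tril(QQ^T)^{-1}Q$, and normalizes the rows again. Here $\tril$ keeps the lower triangle, including the diagonal. MUD$p$ applies $p$ successive passes; we omit the small safeguard that \cite{mud} uses against division by zero. Cholesky whitening is $Z(M)=\chol(MM^T)^{-1}M$, where $\chol$ is the lower-triangular Cholesky factor. Both rules multiply $M$ on the left by a lower-triangular matrix, and the lower bound uses only this property.

\begin{definition}[Triangular method]\label{def:tri}
A method with $N$ oracle calls queries $W_0=0,W_1,\dots,W_{N-1}$, receives $G_0,\dots,G_{N-1}$, and outputs $W_N$. It is \emph{triangular} if
\[
W_t=\sum_{s<t}S_{t,s}G_s\qquad(1\le t\le N)
\]
for lower-triangular matrices $S_{t,s}\in\R^{k\times k}$, which may be random and adaptively chosen.
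\end{definition}

The class contains SGD, MUD with any number of passes, and Cholesky whitening with any damping or accumulated Gram matrix. It allows momentum, weight decay, error feedback, row-wise adaptive scaling and line search. A minibatch corresponds to repeated queries at one point.

\section{Triangular whitening as a descent direction}\label{sec:dir}

\subsection{Decorrelation does not imply descent}

Consider the following input and the result of one MUD pass:
\[
A=\begin{pmatrix}1&0&0\\1&1&0\\-8&-7&1\end{pmatrix},\qquad
Z(A)=\begin{pmatrix}1&0&0\\0&1&0\\0&1/\sqrt5&2/\sqrt5\end{pmatrix}.
\]
Here $\ip A{Z(A)}=2-\sqrt5<0$, so the step points uphill. Further passes, momentum and small steps do not remove this defect in general.

\begin{theorem}[Failure on quadratics]\label{th:div}
Run \eqref{eq:update} with exact gradients, any $\beta\in[0,1)$ and any $\eta_t\ge0$.
\begin{enumerate}
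\item[(a)] For $p\ge1$ and $k\ge p+2$, there are a strongly convex quadratic $f$ and a nonempty open set of initial points from which MUD$p$ has $f(W_t)\to\infty$ whenever $\sum_t\eta_t=\infty$.
\item[(b)] Let $f(W)=\frac12\|W-W_\star\|_F^2$, and write $W_0-W_\star=CQ$ with $C$ lower triangular and $QQ^T=I$. As long as Cholesky whitening is defined, its iterates satisfy $f(W_t)\ge\frac12\sum_{i>j}C_{ij}^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For unit input rows $\bs q_i$, forward substitution produces
\begin{equation}\label{eq:kacz}
\bs y_i=\bs q_i-\sum_{j<i}\ip{\bs q_i}{\bs q_j}\bs y_j=\Pi_1\cdots\Pi_{i-1}\bs q_i,\qquad\Pi_j=I-\bs q_j\bs q_j^T .
\end{equation}
The second equality, familiar from the Kaczmarz method \cite{km}, follows by induction from $\Pi_1\cdots\Pi_j=\Pi_1\cdots\Pi_{j-1}-\bs y_j\bs q_j^T$. In particular $\|\bs y_i\|_2\le1$.

First let $k=d=p+2$. Start from the rows $\bs a_1=\bs e_1$ and $\bs a_i=\bs e_{i-1}+\delta\bs e_i$ for $i\ge2$, with $\delta>0$ small. All passes keep the matrix lower triangular with positive diagonal. We claim that after $\ell\le p$ passes, row $i$ equals $\bs e_i$ for $i\le\ell+1$, and equals $\bs e_{i-1}+O_p(\delta)$ for $i\ge\ell+2$. This holds for $\ell=0$. In the next pass the first $\ell+1$ rows are unchanged, and $\bs y_{\ell+2}$ is a positive multiple of $\bs e_{\ell+2}$. For $i\ge\ell+3$, all inner products in \eqref{eq:kacz} are $O_p(\delta)$. This proves the claim.

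The last output row is thus $\bs z=\bs e_{p+1}+O_p(\delta)$. By \eqref{eq:kacz} applied to the last pass, $\bs z$ is orthogonal to $\bs e_1,\dots,\bs e_p$. So $\ip{\bs a_{k-1}}{\bs z}=\delta z_{p+1}>0$ for small $\delta$. Now replace $\bs a_k$ by $\bs a_k-\lambda\bs a_{k-1}$. The output is unchanged, because $\Pi_{k-1}\bs a_{k-1}=0$ in the first pass. For large $\lambda$ the resulting full-rank matrix $A$ has $\ip A{Z(A)}<0$. For larger $k$ and $d$, append an identity block and zero columns before choosing $\lambda$.

Scale so that $\|A\|_F=1$. The rule $Z$ is continuous at $A$ and invariant under positive scaling. Hence there are $c,r\in(0,1)$ such that $\ip A{Z(M)}\le-c$ on the convex cone
\[
\mathcal K=\{u(A+E):u>0,\ \|E\|_F\le r\}.
\]
Put $R=\sqrt k/c$ and
\[
f(W)=\tfrac12\ip AW^2+\tfrac r{2R}\|W\|_F^2,\qquad \mathcal U=\{W:\|W\|_F<R\ip AW\}.
\]
The set $\mathcal U$ is open and contains $A$, and $\nabla f(\mathcal U)\subset\mathcal K$. If $W_0,\dots,W_t\in\mathcal U$, then $M_t\in\mathcal K$. The next step increases $\ip AW$ by at least $c\eta_t$ and increases $\|W\|_F$ by at most $\sqrt k\,\eta_t=Rc\eta_t$. Thus all iterates stay in $\mathcal U$, and $\ip A{W_t}\ge c\sum_{s<t}\eta_s$.

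(b) If $M=TQ$ with $T$ lower triangular and nonsingular, then $Z(M)=\diag(\operatorname{sign}T_{ii})\,Q$. By induction, $W_t-W_\star=(C+D_t)Q$ with $D_t$ diagonal.
\end{proof}

\subsection{Shifted Cholesky: an optimal triangular whitening}

For $\gamma>0$ define
\begin{equation}\label{eq:shift}
Z_\gamma(M)=\chol(MM^T+\gamma^2I)^{-1}M .
\end{equation}
This is the shifted CholeskyQR step of Fukaya et al.\ \cite{fukaya}, who use a very small shift to prevent numerical breakdown. Here the shift is drawn from the range of the singular values, and its purpose is descent. The constant $\pi$ below is that of triangular truncation \cite{acn}. Part (b) is the usual example for that problem, and determinant arguments like the one in part (a) are classical in the theory of Volterra operators \cite{gk}.

\begin{theorem}[Optimal triangular alignment]\label{th:chol}
\leavevmode
\begin{enumerate}
\item[(a)] Let $h=2+\log k$, and draw $\gamma/\|M\|_F$ log-uniformly from $[1/(kh^2),\,h]$. Then \eqref{eq:shift} has alignment
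\[
\frac{\pi-5/h}{\log(kh^3)}=\frac{\pi-o(1)}{\log k}.
\]
\item[(b)] No rule of the form $Z(M)=S(M)M$ with $S(M)$ lower triangular has alignment greater than $\pi/\log(2k+1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $C=\chol(MM^T+\gamma^2I)$. Then $Z_\gamma Z_\gamma^T=I-\gamma^2C^{-1}C^{-T}\preceq I$, and each $C_{ii}\ge\gamma$. Since $x-1/x\ge2\log x$ for $x\ge1$,
\[
\ip M{Z_\gamma}=\tr(C^T-\gamma^2C^{-1})=\sum_i\Big(C_{ii}-\frac{\gamma^2}{C_{ii}}\Big)
\ge\gamma\log\frac{\det(CC^T)}{\gamma^{2k}}=\gamma\sum_j\log\Big(1+\frac{\sigma_j^2}{\gamma^2}\Big).
\]
The integral of the last sum over $\gamma\in(0,\infty)$ is $\pi\|M\|_*$. By $\log(1+x^2)\le x^2$, the range $\gamma>h\|M\|_F$ contributes at most $\|M\|_F/h\le\|M\|_*/h$. By $\log(1+x^2)\le2\sqrt x$, the range $\gamma<\gamma_-=\|M\|_F/(kh^2)$ contributes at most
\[
4\sum_j\sqrt{\gamma_-\sigma_j}\le4\sqrt{k\gamma_-\|M\|_*}\le4\|M\|_*/h .
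\]
On the remaining range, $\gamma$ has density $1/(\gamma\log(kh^3))$.

(b) It suffices to take $d=k$. Let $M=\tril(\bs1\bs1^T)$. Then $Z=SM$ is lower triangular, so $\ip MZ=\bs1^TZ\bs1\le k\|Z\|_2$. On the other hand,
\[
\|M\|_*=\sum_{j=1}^k\frac1{2\sin\frac{(2j-1)\pi}{4k+2}}\ge\frac{2k+1}\pi\sum_{j=1}^k\frac1{2j-1}\ge\frac k\pi\log(2k+1).\qedhere
\]
\end{proof}

\subsection{Damped MUD: descent without a factorization}

A design goal of MUD is to avoid the Cholesky factorization. This can be done while keeping a guarantee. For symmetric $\mathcal G$ put $J(\mathcal G)=2\tril(\mathcal G)-\diag(\mathcal G)$, so that $J(\mathcal G)+J(\mathcal G)^T=2\mathcal G$. A \emph{damped pass at level $\gamma$} is
\begin{equation}\label{eq:pass}
X\mapsto S_\gamma(X)X,\qquad S_\gamma(X)=\big(I+\gamma^{-2}J(XX^T)\big)^{-1}.
\end{equation}
Like a MUD pass, it takes one Gram matrix and one triangular solve. It does not normalize rows. Up to scaling it is a Newton step for the Cholesky factor, of the kind used by Wilson for spectral factorization \cite{wilson}.

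\begin{proposition}[A damped pass clips the spectrum]\label{prop:pass}
The matrix $S=S_\gamma(X)$ has diagonal entries in $(0,1]$ and satisfies
\[
S+S^T\succeq2S^TS,\qquad\|S\|_2\le1,\qquad\|SX\|_2\le\gamma/2,\qquad\tr(I-S)\le\|X\|_F^2/\gamma^2 .
\]
Moreover, for any $k\times k$ matrix $S$ with $\|S\|_2\le1$, any $M$, and any $\tau\ge0$,
\begin{equation}\label{eq:keep}
\|SM\|_F^2\ge\sum_j\min(\sigma_j,\tau)^2-2\tau^2\tr(I-S).
\end{equation}
\end{proposition}

\begin{proof}
Let $H=\gamma^{-2}J(XX^T)$ and $T=I+H$. Then $S+S^T=S^T(T+T^T)S\succeq2S^TS$, which implies $\|S\|_2\le1$. Next, $TT^T-(I-H)(I-H)^T=4XX^T/\gamma^2$, so $\|SX\|_2\le\gamma/2$. The claims on the diagonal and trace follow from $S_{ii}=1/(1+H_{ii})$.

For \eqref{eq:keep}, let $\bs u_1,\dots,\bs u_k$ be left singular vectors of $M$ and put $x_j=\bs u_j^T(I-S)\bs u_j\ge0$. Then $\|S\bs u_j\|_2^2\ge(1-x_j)^2\ge1-2x_j$ and $\sum_jx_j=\tr(I-S)$. Insert these into $\|SM\|_F^2\ge\sum_j\min(\sigma_j,\tau)^2\|S\bs u_j\|_2^2$.
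\end{proof}

Clipping lowers the Frobenius norm, which lets the next pass use a much smaller level. Algorithm~\ref{alg:sym} exploits this. Its backward solves take it outside Definition~\ref{def:tri}, but it uses the same kernels as MUD.

\begin{algorithm}[t]
\caption{Symmetric damped MUD}\label{alg:sym}
\begin{algorithmic}[1]
\Require Nonzero $M\in\R^{k\times d}$
\State $p\gets\max(1,\lceil\log_2\log_2k\rceil)$, \quad $h_i\gets2^{2^i+i-1}$ for $0\le i\le p$, \quad $X\gets M$
\State Draw $\gamma/\|M\|_F$ log-uniformly from $[8/k,\,32]$
\For{$i=p-1,\dots,0$}
  \State $T_i\gets I+(\gamma h_i)^{-2}J(XX^T)$, \quad $X\gets T_i^{-1}X$ \Comment{damped pass}
\EndFor
\For{$i=0,\dots,p-1$}
  \State $X\gets T_i^{-T}X$ \Comment{backward solve}
\EndFor
\State \Return $Z=(2/\gamma)X$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Alignment of damped passes]\label{th:damped}
\leavevmode
\begin{enumerate}
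\item[(a)] With probability $1/2$ let $j=1$. Otherwise draw $j\in\{1,\dots,k\}$ with probability proportional to $j^{-3/4}$. For $\gamma=2\|M\|_F/\sqrt j$, the one-pass rule $Z=(2/\gamma)S_\gamma(M)M$ has alignment $k^{-1/4}/8$.
\item[(b)] Algorithm~\ref{alg:sym} has alignment $1/(64\log(4k))$.
\item[(c)] A rule that applies an odd polynomial of degree at most $D$ to the singular values has alignment at most $18D/\sqrt k$, even if the polynomial depends on $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (a) and (b), scale so that $\|M\|_F=1$.

(a) Proposition~\ref{prop:pass} gives $\|Z\|_2\le1$, $\tr(I-S)\le j/4$ and $\ip MZ\ge\sqrt j\,\|SM\|_F^2$. Taking $\tau=\sigma_j$ in \eqref{eq:keep} yields $\ip MZ\ge j^{3/2}\sigma_j^2/2$. For $j=1$, taking $\tau=1$ yields $\ip MZ\ge1/2$. Let $w=\sum_jj^{-3/4}\le4k^{1/4}$. By Cauchy--Schwarz,
\[
\E\ip MZ\ge\frac14+\frac1{4w}\sum_jj^{3/4}\sigma_j^2\ge\frac14+\frac{\|M\|_*^2}{4w^2}\ge\frac{\|M\|_*}{2w}.
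\]

(b) Put $S=T_0^{-1}\cdots T_{p-1}^{-1}$. Then $Z=(2/\gamma)S^TSM$, with $\|S\|_2\le1$ and $\|SM\|_2\le\gamma h_0/2=\gamma/2$. Hence $\|Z\|_2\le1$ and $\ip MZ=(2/\gamma)\|SM\|_F^2$.

The $j$th singular value of the input to pass $i$ is at most $\min(\sigma_j,\gamma h_{i+1}/2)$. For $i<p-1$ this follows from Proposition~\ref{prop:pass}, and for $i=p-1$ from $h_p\ge k$. The diagonals of the triangular factors multiply and lie in $(0,1]$, so
\[
\tr(I-S)\le\sum_{i<p}\tr(I-T_i^{-1})\le R(\gamma)\coloneqq\sum_{i<p}h_i^{-2}\sum_j\min\Big(\frac{\sigma_j}\gamma,\frac{h_{i+1}}2\Big)^2 .
\]
Since $\int_0^\infty\min(\sigma/\gamma,h/2)^2\,d\gamma=\sigma h$ and $h_{i+1}/h_i^2=2^{2-i}$, we have $\int_0^\infty R(\gamma)\,d\gamma\le8\|M\|_*$. Taking $\tau=\gamma/32$ in \eqref{eq:keep} gives
\[
\frac{\ip MZ}\gamma\ge\frac1{512}\Big(\#\{j:\sigma_j\ge\gamma/32\}-2R(\gamma)\Big).
\]
Over $[8/k,32]$ the counting function has integral $32\sum_j(\sigma_j-\frac1{4k})_+\ge24\|M\|_*$. Therefore $\log(4k)\,\E\ip MZ\ge(24-16)\|M\|_*/512$.

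(c) We may assume $1\le D\le k/2$. Let $M$ have the singular values $\cos(i\pi/(2D))$ for $0\le i<D$, together with $k-D$ copies of $k^{-1/2}$. Let $\varphi$ be the polynomial. By oddness and $\|Z\|_2\le1$, we have $|\varphi(\cos t)|\le1$ at all multiples $t$ of $\pi/(2D)$. Bernstein's inequality shows that $\mu=\max_t|\varphi(\cos t)|$ satisfies $\mu\le1+\pi\mu/4$, so $\mu<5$. It then gives $|\varphi(x)|\le5D\arcsin x\le8Dx$ on $[0,1]$. Thus $\ip MZ\le9D$, while $\|M\|_*\ge\sqrt k/2$.
\end{proof}

\noindent\textbf{Complexity.}
Table~\ref{tab:cost} collects these bounds, none of which depends on the condition number. Since $s$ quintic Newton--Schulz steps have degree $5^s$, they need $s=\Omega(\log k)$ to match even one damped pass. Doubly logarithmic iteration counts are known for rational polar iterations, which factor a matrix in each step \cite{nf}. Algorithm~\ref{alg:sym} has the weaker guarantee of part (b), but needs no factorization.

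\begin{table}[h]
\centering\small
\begin{tabular}{lccccc}
\toprule
Rule & Grams & Cholesky & Solves & Triangular & Worst-case alignment\\
\midrule
Newton--Schulz, $s$ steps & $s$ & 0 & 0 & no & $\le18\cdot5^sk^{-1/2}$\\
MUD$p$, $p\le k-2$ & $p$ & 0 & $p$ & yes & can ascend\\
One damped pass & 1 & 0 & 1 & yes & $\ge k^{-1/4}/8$\\
Algorithm~\ref{alg:sym}, $p\approx\log_2\log_2k$ & $p$ & 0 & $2p$ & no & $\ge1/(64\log(4k))$\\
Shifted Cholesky & 1 & 1 & 1 & yes & $(\pi+o(1))/\log k$\\
\bottomrule
\end{tabular}
\caption{Gram matrices, factorizations and triangular solves per update, with the resulting alignment.}\label{tab:cost}
\end{table}

\section{The complexity of triangular methods}\label{sec:complexity}

Theorem~\ref{th:chol}(b) concerns one gradient. A method with memory could still combine several poor directions into a good one. To exclude this we construct gradients $A_0,A_1,\dots$ of nuclear norm $\Omega(\log k)$, such that each is orthogonal to everything a triangular method can build from the earlier ones. Their differences obey a Bessel inequality with an absolute constant. This allows $\Omega(\log^2k)$ of them to be placed inside a single link of a chain without spoiling its smoothness.

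\subsection{A slowly varying sequence of gradients}

Let
\[
a=\frac{k-1}{k+1},\qquad\rho=\frac1k\big(a^{|i-j|}\big)_{i,j=1}^k,\qquad\Lambda=\tr\rho^{1/2}.
\]
The matrix $k\rho$ is the covariance of a stationary first-order autoregression. It is positive definite, and
\begin{equation}\label{eq:ar}
\bs x^*(k\rho)^{-1}\bs x=|x_1|^2+\frac1{1-a^2}\sum_{i=2}^k|x_i-ax_{i-1}|^2\qquad(\bs x\in\mathbb C^k).
\end{equation}
Since $\tr\rho=1$, we have $1\le\Lambda\le\sqrt k$.

\begin{proposition}[Triangularly orthogonal gradients]\label{prop:chain}
We have $\Lambda\ge\frac12\log k$. For every $n\ge1$ there are $A_0,\dots,A_n\in\R^{k\times(n+1)k}$, with differences $B_s=A_{s-1}-A_s$, such that:
\begin{enumerate}
\item[(a)] $A_sA_s^T=\rho$ for all $s$, and $B_sB_s^T$ does not depend on $s$;
\item[(b)] $\ip{A_t}{SA_s}=0$ whenever $t>s$ and $S$ is lower triangular;
\item[(c)] $\sum_{s=1}^n\ip{B_s}W^2\le8\tr(W^T\rho W)$ for all $W$.
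\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:ar}, $(1-a^2)(k\rho)^{-1}$ is bounded above by the tridiagonal Toeplitz matrix with diagonal $1+a^2$ and off-diagonal $-a$. The $j$th smallest eigenvalue of that matrix is
\[
(1-a)^2+2a\Big(1-\cos\frac{j\pi}{k+1}\Big)\le\frac{4+\pi^2j^2}{(k+1)^2}\le\frac{16j^2}{(k+1)^2}.
\]
Since $1-a^2=4k/(k+1)^2$, the $j$th largest eigenvalue of $\rho$ is at least $1/(4j^2)$. So $\Lambda\ge\sum_j1/(2j)\ge\frac12\log k$.

For the construction, work in the real Hilbert space of Hardy-class functions on the unit disk with real Taylor coefficients. The inner product is $\ip uv=\int u\bar v$, with respect to normalized arc length on the unit circle. Define
\[
\theta(z)=\frac{a-z}{1-az},\qquad\kappa(z)=\frac{\sqrt{1-a^2}}{1-az}.
\]
On the circle, $|\theta|=1$ and $|\kappa|^2$ is the Poisson kernel at $a$. Therefore
\begin{equation}\label{eq:poisson}
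\ip{u\kappa}\kappa=u(a)\qquad\text{for bounded analytic }u.
\end{equation}
As $\theta(a)=0$, the functions $\theta^s\kappa$ are orthonormal; they form the classical discrete Laguerre basis. Let row $i$ of $A_s$ be
\[
k^{-1/2}z^{i-1}\theta^s\kappa .
\]
These rows lie in a subspace of dimension $(n+1)k$, which we identify isometrically with $\R^{(n+1)k}$.

For $i\ge j$ and $t\ge s$, \eqref{eq:poisson} shows that row $i$ of $A_t$ and row $j$ of $A_s$ have inner product $k^{-1}a^{i-j}$ if $t=s$, and $0$ if $t>s$. This proves (b) and the first half of (a). Row $i$ of $B_s$ is $k^{-1/2}z^{i-1}(1-\theta)\theta^{s-1}\kappa$, so the second half of (a) follows from $|\theta|=1$.

For (c), regard the rows of $W$ as functions, collect them in a vector $\bs w(z)$, and let $\bs v(z)=(1,z,\dots,z^{k-1})^T$. Then $\ip{B_s}W$ is the $L^2$ inner product of $\theta^{s-1}\kappa$ with the function $k^{-1/2}(1-\bar\theta)\,\bs v^*\bs w$, which does not depend on $s$. By Bessel's inequality and Cauchy--Schwarz,
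\[
\sum_s\ip{B_s}W^2\le\frac1k\int|1-\theta|^2|\bs v^*\bs w|^2\le\int|1-\theta|^2\big(\bs v^*(k\rho)^{-1}\bs v\big)\big(\bs w^*\rho\bs w\big).
\]
On the circle, $|1-\theta|\le2$ and $|1-\theta|\,|z-a|=(1-a)|1+z|\le2(1-a)$. So \eqref{eq:ar} gives
\[
|1-\theta|^2\,\bs v^*(k\rho)^{-1}\bs v=|1-\theta|^2\Big(1+\frac{(k-1)|z-a|^2}{1-a^2}\Big)\le4+4(k-1)\frac{1-a}{1+a}\le8 .
\]
Finally, $\int\bs w^*\rho\bs w=\tr(W^T\rho W)$.
\end{proof}

\subsection{Analysis}

Smoothness is checked in a Hilbert norm, whose square adds over blocks of columns. Put
\[
P=\tfrac12\big(\rho+\rho^{1/2}/\Lambda\big),\qquad\|W\|_P=\|P^{1/2}W\|_F,\qquad\|G\|_{P^{-1}}=\|P^{-1/2}G\|_F .
\]
These two norms are dual. Since $\tr P=1$, for any number of columns,
\begin{equation}\label{eq:compare}
\|W\|_P\le\|W\|_2,\qquad\|G\|_*\le\|G\|_{P^{-1}}.
\end{equation}
Fix $n=\max(1,\lfloor\Lambda^2/64\rfloor)$, so that $\Lambda^2/128\le n\le\Lambda^2\le k$. Let $\psi$ be the Huber function, equal to $y^2/2$ for $|y|\le1$ and to $|y|-1/2$ otherwise. With the matrices of Proposition~\ref{prop:chain}, define
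\begin{equation}\label{eq:link}
g(W)=\frac1n\Big(\ip{A_0}W-\sum_{s=1}^n\psi\big(\ip{B_s}W\big)\Big).
\end{equation}

\begin{proposition}[One slow link]\label{prop:link}
We have $g(0)=0$, and $g(W)\le1/2$ whenever $\ip{A_n}W=0$. For all $W$ and $W'$,
\[
\frac1{2\sqrt n}\le\|\nabla g(W)\|_*\le\|\nabla g(W)\|_{P^{-1}}\le\frac{20}{\sqrt n},\qquad
\|\nabla g(W)-\nabla g(W')\|_{P^{-1}}\le\frac{16}n\|W-W'\|_P .
\]
\end{proposition}

\begin{proof}
Write $y_s=\ip{B_s}W$. If $\ip{A_n}W=0$, then $\ip{A_0}W=\sum_sy_s$, and the bound on $g$ follows from $y-\psi(y)\le1/2$.

Proposition~\ref{prop:chain}(c), the inequality $\rho\preceq2P$ and duality give
\begin{equation}\label{eq:bessel}
\|\bs y\|_2\le4\|W\|_P,\qquad\Big\|\sum_sc_sB_s\Big\|_{P^{-1}}\le4\|\bs c\|_2 .
\end{equation}
We have $n\nabla g=A_0-\sum_s\psi'(y_s)B_s$. Since $\psi'$ is $1$-Lipschitz, \eqref{eq:bessel} proves the Lipschitz bound. Since $|\psi'|\le1$, the sum has $P^{-1}$-norm at most $4\sqrt n$. Also $\|A_0\|_{P^{-1}}^2=\tr(P^{-1}\rho)\le2\Lambda^2\le256n$. This proves the upper bound on $\nabla g$.

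For the lower bound, note that $\|A_0\|_*=\Lambda$. If $\Lambda\ge8$, then $n\|\nabla g\|_*\ge\Lambda-4\sqrt n\ge4\sqrt n$. If $\Lambda<8$, then $n=1$ and $\nabla g=(1-c)A_0+cA_1$ for some $c$. The matrices $A_0$ and $A_1$ are orthonormal in the Frobenius inner product, so $\|\nabla g\|_*\ge\|\nabla g\|_F\ge1/\sqrt2$.
\end{proof}

Steepest descent in the spectral norm raises $g$ by a constant in each step. A triangular method needs more than $n$ gradients to raise it above $1/2$. Chaining copies of $g$ gives the main result.

\begin{theorem}[Tight complexity of triangular methods]\label{th:main}
There is an absolute constant $c_0$ with the following property. Suppose $c_0\le L\Delta/\epsilon^2\le d/\sqrt k$ and $\nu\ge0$. The least number of oracle calls with which a triangular method finds an $\epsilon$-stationary point of every $(L,\Delta,\nu)$-problem is
\begin{equation}\label{eq:main}
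\Theta\Big(\frac{L\Delta}{\epsilon^2}\log^2k+\frac{L\Delta\nu^2}{\epsilon^4}\log^4k\Big).
\end{equation}
The upper bound holds for all $d\ge k$. The lower bound holds on a single problem for all triangular methods, including those whose preconditioners depend on that problem.
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:rate}, with $\beta$ fixed, and Theorem~\ref{th:chol}(a). For the lower bound we first use $k$ rows and $m(n+1)k$ columns, and adjust the dimensions at the end.

\emph{Step 1: the outer chain.}
We use a one-sided variant of the chain in \cite{carmon}. It must be one-sided because a triangular method can easily make $g$ very negative. Let $\Psi$ be a fixed smooth nondecreasing function that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $\Phi(x)=\pi/2+\arctan x$ and $\chi(x)=\psi(\min(x,0))$. For $\bs x\in\R^m$, with $x_0=1$, put
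\[
F(\bs x)=\sum_{r=1}^m\big(\chi(x_r)-\Psi(x_{r-1})\Phi(x_r)\big).
\]
Then $F(0)-\inf F\le\pi m$, and
\[
-\partial_rF=-\chi'(x_r)+\Psi(x_{r-1})\Phi'(x_r)+\Psi'(x_r)\Phi(x_{r+1}),
\]
where the last term is absent for $r=m$. The three terms are nonnegative, bounded and Lipschitz, and involve only neighboring coordinates. So there is an absolute constant $c_1\ge1$ such that $|\partial_rF|\le c_1$ and $\nabla F$ is $c_1$-Lipschitz in the Euclidean norm. Two further properties will be used.
\begin{enumerate}
\item[(F1)] If $x_{r-1}\le1/2$ and $x_r=0$, then $\partial_rF=0$.
\item[(F2)] If $x_m<1$, then $|\partial_rF|\ge1/2$ for some $r$.
\end{enumerate}
Property (F1) is immediate. For (F2), take the first $r$ with $x_r<1$. Then $\Psi(x_{r-1})=1$, and either $|x_r|\le1$ and $\Phi'(x_r)\ge1/2$, or $x_r<-1$ and $-\chi'(x_r)=1$.

\emph{Step 2: the loss.}
Split $W=[W^1,\dots,W^m]$ into blocks of $(n+1)k$ columns, and let
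\[
f(W)=F\big(g(W^1),\dots,g(W^m)\big).
\]
Block $r$ of $\nabla f$ is $\partial_rF\cdot\nabla g(W^r)$. By Proposition~\ref{prop:link}, the map $W\mapsto(g(W^r))_r$ is $(20/\sqrt n)$-Lipschitz from $\|\cdot\|_P$ to the Euclidean norm. Varying the two factors of the gradient separately gives
\[
\|\nabla f(W)-\nabla f(W')\|_{P^{-1}}\le\Big(\frac{400c_1}n+\frac{16c_1}n\Big)\|W-W'\|_P .
\]
Put $c_2=416c_1$. By \eqref{eq:compare}, $f$ satisfies \eqref{eq:smooth} with smoothness $c_2/n$ and gap $\pi m$. The nuclear norm of a matrix is at least that of any block, so (F2) gives
\begin{equation}\label{eq:large}
\|\nabla f(W)\|_*\ge\frac1{4\sqrt n}\qquad\text{whenever }g(W^m)<1 .
\end{equation}

\emph{Step 3: the oracle.}
Let $A_{r,s}$ and $B_{r,s}$ denote $A_s$ and $B_s$ placed in block $r$, and let $y_{r,s}=\ip{B_{r,s}}W$. Then
\begin{equation}\label{eq:grad}
\nabla f(W)=\sum_{r=1}^m\frac{\partial_rF}n\Big(A_{r,0}-\sum_{s=1}^n\psi'(y_{r,s})B_{r,s}\Big).
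\end{equation}
Order the pairs $(r,s)$ lexicographically. For the last pair with $y_{r,s}\ne0$, let $D(W)=-n^{-1}\partial_rF\,\psi'(y_{r,s})B_{r,s}$ be the corresponding term. If there is no such pair, let $D(W)=0$. Following \cite{arjevani}, the oracle reveals this term only with a probability $q\in(0,1]$:
\[
G=\nabla f(W)+(\xi/q-1)D(W),\qquad\xi\sim\mathrm{Bernoulli}(q).
\]
The oracle is unbiased. By Proposition~\ref{prop:chain}(a), it satisfies \eqref{eq:noise} with $\Sigma^2=(1/q-1)(c_1/n)^2B_1B_1^T$. By \eqref{eq:compare} and \eqref{eq:bessel}, $\|B_1\|_*\le4$, so $\tr\Sigma\le(c_2/n)\sqrt{1/q-1}$.

\emph{Step 4: progress of a triangular method.}
For $0\le j<mn$, write $j=(r-1)n+s$ with $0\le s<n$. Define
\[
\mathcal V_j=\operatorname{span}\big\{SA_{r',s'}:\ S\text{ lower triangular},\ 0\le s'\le n,\ (r',s')\le(r,s)\big\}.
\]
For $j\ge mn$ let $\mathcal V_j$ be the whole space. These spaces are nested, and each is closed under left multiplication by lower-triangular matrices. We claim that, for $j<mn$,
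\begin{equation}\label{eq:progress}
W\in\mathcal V_j\quad\Longrightarrow\quad g(W^m)\le1/2\ \text{ and }\ G\in\mathcal V_{j+\xi}.
\end{equation}

Let $W\in\mathcal V_j$. Its blocks after block $r$ vanish. By Proposition~\ref{prop:chain}(b), $W^r$ is orthogonal to $A_{s+1},\dots,A_n$. Proposition~\ref{prop:link} gives $g(W^r)\le1/2$, and $g(W^{r'})=0$ for $r'>r$. In particular $g(W^m)\le1/2$. By (F1), $\partial_{r'}F=0$ for $r'>r$. Also $y_{r',s'}=0$ for every pair after $(r,s+1)$. Hence all terms of \eqref{eq:grad} lie in $\mathcal V_j$, except possibly the multiple of $B_{r,s+1}$, which lies in $\mathcal V_{j+1}$. If that term is nonzero, it equals $D(W)$, and the oracle removes it when $\xi=0$. This proves \eqref{eq:progress}.

By Definition~\ref{def:tri} and induction, $W_t\in\mathcal V_{\xi_0+\dots+\xi_{t-1}}$. If $N\le mn/(2q)$, Markov's inequality shows that $\xi_0+\dots+\xi_{N-1}<mn$ with probability at least $1/2$. Then \eqref{eq:large} and \eqref{eq:progress} give
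\begin{equation}\label{eq:fail}
\E\|\nabla f(W_N)\|_*\ge\frac1{8\sqrt n}.
\end{equation}

\emph{Step 5: scaling and dimensions.}
Replace $f$ by $W\mapsto\lambda\mu f(W/\mu)$, and scale the oracle accordingly, where
\[
\lambda=16\epsilon\sqrt n,\qquad\mu=\frac{c_2\lambda}{nL},\qquad
m=\Big\lfloor\frac{L\Delta}{256\pi c_2\epsilon^2}\Big\rfloor,\qquad
\frac1q=1+\frac{n\nu^2}{256c_2^2\epsilon^2}.
\]
Take $c_0=256\pi c_2$, so that $m\ge1$. The smoothness is now $\lambda c_2/(n\mu)=L$. The gap is at most $\lambda\mu\pi m\le\Delta$, and the noise level is at most $\lambda(c_2/n)\sqrt{1/q-1}=\nu$. The right side of \eqref{eq:fail} becomes $2\epsilon$. So every triangular method needs more than $mn/(2q)$ calls. Since $n\ge\Lambda^2/128\ge(\log k)^2/512$, this is the lower bound in \eqref{eq:main}.

To fit the given dimensions, carry out the construction with $k'=\lceil k^{1/4}\rceil\ge2$ rows. This changes $\log k$ by at most a factor of $4$. The number of columns is at most $m(k'+1)k'\le8m\sqrt k\le d$. Let the loss depend only on the leading submatrix of this size, and pad the oracle with zeros. Conditions \eqref{eq:smooth} and \eqref{eq:noise} are preserved, and a triangular method remains triangular on that submatrix.
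\end{proof}

\begin{corollary}[Separation from Muon]
Under the assumptions of Theorem~\ref{th:main}, every triangular method needs $\Omega(\log^2k)$ times as many oracle calls as Muon in the worst case. If $\nu\ge\epsilon$, it needs $\Omega(\log^4k)$ times as many. This includes square matrices whenever $c_0\le L\Delta/\epsilon^2\le\sqrt k$.
\end{corollary}

\begin{proof}
Compare \eqref{eq:main} with Proposition~\ref{prop:rate} for $\alpha=1$ and fixed $\beta$.
\end{proof}

\subsection{Algorithmic discussion}

\textbf{Accuracy of the whitening.}
The distance of $ZZ^T$ from the identity does not measure the quality of a triangular update. Exact Cholesky whitening has $ZZ^T=I$ and can stall on an isotropic quadratic. The optimal rule \eqref{eq:shift} deliberately stops short of whitening. Additional MUD passes cannot close the gap to Muon, since Theorem~\ref{th:main} holds for any number of them.

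\medskip\noindent\textbf{Scope.}
The lower bound concerns left preconditioning in one fixed row order, as in MUD. It does not cover reordering, rotations, backward solves or entry-wise scaling. All bounds are worst-case bounds. Apart from the constant $\pi$, no constant has been optimized, so the separations are asymptotic and do not predict wall-clock times at current layer widths. No training experiments or floating-point analysis are reported here.

\section{Conclusions}

Triangular whitening cannot match the dimension-free convergence rate of Muon. The unavoidable loss is a factor $\Theta(\log k)$ in accuracy, both with and without gradient noise, and memory does not reduce it. One Gram matrix, one shifted Cholesky factorization and one triangular solve per step attain this limit. The original MUD update can diverge, but a damped pass of the same cost has a convergence guarantee on every problem in the class.

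Two questions remain open. One is whether a row order drawn at random, independently of the loss, lowers the complexity. The other is whether gradient noise, which shifts the expected Gram matrix, supplies the damping that MUD lacks and so accounts for its success in transformer training.

\end{document}
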